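\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Classification under Isotropic Image Mis-registration:\\ A Square-root Bound with Matching Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yan, Gong, Chen and Zhong model image mis-registration as data contamination of an amount $\epsilon$, and bound the loss in classification accuracy by $\epsilon/(1-\epsilon)$. We ask how far this can be improved when the training labels are actually displaced, by a random vector that is independent of the pixel and has an isotropic unimodal density. Let $\epsilon$ be the proportion of mislabelled pixels, $R^*$ the clean Bayes risk, and $\delta$ the amount by which $\epsilon$ falls short of doubling when the displacement is doubled. For every periodic planar scene, with any number of classes, a universally consistent classifier asymptotically loses at most $\min\{2\epsilon,5\sqrt{\epsilon(R^*+\delta)}\}$. In the worst case, no algorithm that learns from i.i.d.\ feature--label pairs improves on this by more than a constant factor. For Gaussian displacements and two classes of area much larger than $\epsilon$, we find exact constants. The minimax loss over features with Bayes risk at most $\rho$ is asymptotic to $\sqrt{\pi\epsilon\rho/2}$ when $\delta\ll\rho\ll\epsilon$, which is half the worst-case loss of a consistent classifier. It is asymptotic to $2\epsilon$ when $\delta\ll\epsilon\ll\rho$. For a fixed polygonal scene and $\rho=0$ it is asymptotic to an explicit multiple of $\epsilon^{3/2}$.
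\end{abstract}

\section{Introduction}
\label{sec:intro}
When a remote sensing image is poorly aligned with its ground truth map, some training pixels receive the label of a neighbouring field. Yan, Gong, Chen and Zhong \cite{Yan} proposed to measure the damage by the proportion $\epsilon$ of affected pixels. They described the training distribution as a mixture
\begin{equation}
\label{eq:mix}
\tilde G=(1-\epsilon)G+\epsilon H
\end{equation}
of the clean distribution $G$ and an arbitrary distribution $H$. Under \eqref{eq:mix} they bounded the asymptotic loss in accuracy of a universally consistent classifier by $\epsilon/(1-\epsilon)$. They expected that no generic relationship could link a shift, measured in pixels, to the loss, because the effect depends so strongly on the scene.

A displacement differs from \eqref{eq:mix} in two ways. It does not pick its victims uniformly, since a pixel next to a boundary may be mislabelled half of the time. This suggests a larger loss. On the other hand, a displacement without a preferred direction usually leaves the correct label in the majority, which suggests a smaller one. We are thus led to ask: {\it How much accuracy is lost when the labels are really displaced, which features of the scene decide this, and how much can a better algorithm recover?}

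We work with the model
\begin{equation}
\label{eq:model}
Y=y(S),\qquad \tilde Y=y(S+T).
\end{equation}
Here $y$ is the map of land classes, $S$ is the location of a random pixel, and $T$ is an independent registration error. The features $X$ may depend on $S$ in any way, which allows for mixed pixels, blur and spatial context. As in \cite{Yan}, $\epsilon$ is the proportion of affected pixels, $\Prob(\tilde Y\ne Y)$.

Our contributions are the following. First, for isotropic unimodal errors we show that one further number describes the scene well enough. It is
\[
\delta=2\epsilon-\Prob\big(y(S+2T)\neq y(S)\big),
\]
and it measures corners, curvature and thin structures. The asymptotic loss of a consistent classifier is at most $\min\{2\epsilon,5\sqrt{\epsilon(R^*+\delta)}\}$, where $R^*$ is the clean Bayes risk. No regularity of the scene is needed. The bound is of smaller order than $\epsilon$ whenever $R^*+\delta\ll\epsilon$. Second, we show that it has the right worst-case order, in all three parameters, for every algorithm that learns from i.i.d.\ feature--label pairs. Third, for Gaussian errors and two classes of area much larger than $\epsilon$, we determine the exact asymptotic constants in three regimes. In one of them every such algorithm can be made to lose $(2-o(1))\epsilon$. So the bound $\epsilon/(1-\epsilon)$, while correct for \eqref{eq:mix}, does not carry over to \eqref{eq:model}.

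Section~\ref{sec:theory} sets up the problem and proves the general upper and lower bounds. Section~\ref{sec:related} compares them with earlier work. Section~\ref{sec:examples} solves two kinds of scenes, with straight and with polygonal boundaries. Section~\ref{sec:conclusion} concludes.

\section{Classification under mis-registration}
\label{sec:theory}
\subsection{Mis-registration in the statistical learning framework}
To avoid image borders we take the domain to be the torus $\Omega=\mathbb{R}^2/\mathbb{Z}^2$, and identify functions on $\Omega$ with periodic functions on the plane.

\textbf{Definition.} A {\it scene} is a measurable map $y$ from $\Omega$ to a finite set of at least two labels. A {\it sensor} is a Markov kernel from $\Omega$ to $\mathbb{R}^p$. Let $S$ be uniform on $\Omega$, let $X$ be drawn from the sensor at $S$, and let $T\in\mathbb{R}^2$ be independent of $(S,X)$. With $Y,\tilde Y$ as in \eqref{eq:model}, $G$ is the law of $(X,Y)$ and $\tilde G$ is the law of $(X,\tilde Y)$. We call $T$ {\it isotropic} if its law is rotation invariant, and {\it isotropic unimodal} if it has a density that is a nonincreasing function of $|T|$.

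For a rule $f$, write $R(f)=\Prob(f(X)\ne Y)$ and $\tilde R(f)=\Prob(f(X)\neq\tilde Y)$. Their minima are $R^*$ and $\tilde R^*$, and $f^*$ is a Bayes rule for $G$. Put $\mathcal{E}(f)=\tilde R(f)-\tilde R^*$. A classifier learned from $n$ i.i.d.\ draws from $\tilde G$ is denoted by $\tilde f_n$. For a universally consistent algorithm, $\mathcal{E}(\tilde f_n)\to0$ almost surely.

\textbf{Definition.} The {\it variogram} of the scene is $\psi(h)=\Prob(y(S+h)\ne y(S))$. We set
\[
\epsilon_c=\E\,\psi(cT),\qquad \epsilon=\epsilon_1,\qquad \delta=2\epsilon-\epsilon_2 .
\]

The variogram is continuous, even and subadditive, so $\delta\ge0$. For two classes, $\delta$ is twice the probability that $y(S-T)$ and $y(S+T)$ both differ from $y(S)$.

\textbf{Definition.} Fix the scene, the law of $T$ and $\rho\ge0$. The {\it minimax loss} is
\[
M(\rho)=\inf_{\text{algorithms}}\ \sup_{\text{sensors}:\,R^*\le\rho}\ \limsup_{n\to\infty}\big[\E R(\tilde f_n)-R^*\big].
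\]
An algorithm sees the $n$ feature--label pairs but not their locations. It may know $y$, $\rho$ and the law of $T$, and it may predict at random. We write $L(\rho)$ for the same quantity without the infimum, for an arbitrary fixed universally consistent algorithm. Clearly $M(\rho)\le L(\rho)$.

\textbf{Notation.} Integrals without a domain are over $\Omega$, and $|A|$ is the area of $A$. We write $x_+=\max(x,0)$, $x_-=(-x)_+$ and $\clip(x)=\max(-1,\min(x,1))$. The relation $x\ll x'$ means $x/x'\to0$, and $x\sim x'$ means $x/x'\to1$. Let $u_j(s)=\Prob(y(s+T)=j)$. The {\it margin} of the pixel $s$ is
\[
m(s)=u_{y(s)}(s)-\max_{j\ne y(s)}u_j(s).
\]

\subsection{A bound on the loss of classification accuracy}
We begin with a family of inequalities that holds for every rule, however it was trained.

\begin{theorem}
\label{thm:odd}
Let $T$ be isotropic. For every scene, sensor and rule $f$, and every odd $k\ge1$,
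\[
R(f)\le k\big[R^*+\mathcal{E}(f)+2\epsilon-\epsilon_{2\cos(\pi/2k)}\big].
\]
\end{theorem}

\begin{theorem}
\label{thm:upper}
Let $T$ be isotropic unimodal. For every scene and sensor, a universally consistent algorithm satisfies, almost surely,
\[
\limsup_{n\to\infty}R(\tilde f_n)-R^*\le\min\big\{2\epsilon,\;5\sqrt{\epsilon(R^*+\delta)}\big\}.
\]
\end{theorem}

\textbf{Remark.}
\begin{enumerate}
\item The case $k=1$ of Theorem~\ref{thm:odd} is the familiar bound $2\epsilon$ for arbitrary label noise. Equality can occur for every odd $k$; see Section~\ref{sec:straight}.
\item Neither bound depends on the number of classes. The variogram is unchanged by a rigid shift, so it can be computed from a shifted label map.
\end{enumerate}

Two lemmas are needed. The first removes the sensor from the problem.

\begin{lemma}
\label{lem:hinge}
For every rule $f$ and $\lambda>0$,
\[
R(f)\le\lambda\big(R^*+\mathcal{E}(f)\big)+\int(1-\lambda m)_+ .
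\]
\end{lemma}
\begin{proof}
Evaluate $f,f^*$ at $X$ and $u_j,m$ at $S$. Then
\[
I_{\{f\ne Y\}}-\lambda(u_Y-u_f)\le(1-\lambda m)_+,\qquad \lambda(u_Y-u_{f^*})\le\lambda I_{\{f^*\ne Y\}}.
\]
Add these and take expectations. The claim follows because $\E(u_{f^*}-u_f)=\tilde R(f)-\tilde R(f^*)\le\mathcal{E}(f)$.
\end{proof}

The second shows that few pixels have a small margin. Let $m_r$ be the margin for an error that is uniform on the circle of radius $r$, and let $\bar\psi(r)$ be the mean of $\psi$ over this circle. For $0\le\beta\le\pi$ put
\[
D_r(\beta)=2\bar\psi(r)-\bar\psi\big(2r\cos(\beta/2)\big).
\]

\begin{lemma}
\label{lem:cycle}
We have $2\int(m_r)_-\le D_r(\beta)$ for every $\beta\in[0,\pi]$. If $k$ is odd and $\beta_1,\dots,\beta_k\ge0$ sum to $\pi$, then
\[
\int(1-km_r)_+\le\sum_{i=1}^kD_r(\beta_i).
\]
\end{lemma}
\begin{proof}
Let $Z_1$ be uniform on the circle, and obtain $Z_{i+1}$ by rotating $Z_i$ through the angle $\pi-\beta_i$. The total rotation $(k-1)\pi$ is a multiple of $2\pi$, so $Z_{k+1}=Z_1$. Fix $s$, put $y_i=y(s+Z_i)$, and define
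\[
\omega_i=I_{\{y_i\ne y(s)\}}+I_{\{y_{i+1}\ne y(s)\}}-I_{\{y_i\ne y_{i+1}\}}.
\]
Since $|Z_{i+1}-Z_i|=2r\cos(\beta_i/2)$, we have $\int\E\,\omega_i\,ds=D_r(\beta_i)$.

Let $j$ attain the maximum in the definition of $m_r(s)$. Put $\phi_i=I_{\{y_i=j\}}-I_{\{y_i=y(s)\}}$, so that $\E\phi_i=-m_r(s)$. If one of $y_i,y_{i+1}$ equals $y(s)$, then $\omega_i=0$. Otherwise $\omega_i$ is $2$ or $1$ according as these two labels are equal or not. In all cases
\[
\omega_i\ge(\phi_i+\phi_{i+1})_+ .
\]
Hence $\E\omega_i\ge2m_r(s)_-$. This uses only one pair of points, and proves the first claim.

For the second, let $\Sigma=\sum_i\phi_i$. We show that $\sum_i\omega_i\ge1+\Sigma$. This is trivial if $\Sigma\le-1$, and follows from $\sum_i\omega_i\ge2\Sigma$ if $\Sigma\ge1$. If $\Sigma=0$, the label $y(s)$ occurs at most $(k-1)/2$ times. Its occurrences cannot meet all $k$ edges of the cycle, so some $\omega_i$ is at least $1$. Taking expectations gives $\sum_i\E\omega_i\ge(1-km_r(s))_+$, and we integrate over $s$.
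\end{proof}

An isotropic law is a mixture of uniform laws on circles, and the margin is concave in the law of $T$. Thus $m\ge\E\,m_{|T|}$. By Jensen's inequality, for any bounded measurable function $t_r$ of the radius,
\begin{equation}
\label{eq:jensen}
\int\big(\E\,t_{|T|}-m\big)_+\le\E\int\big(t_{|T|}-m_{|T|}\big)_+ .
\end{equation}
Taking $t_r=0$, and $\beta=0$ in Lemma~\ref{lem:cycle}, we obtain
\begin{equation}
\label{eq:neg}
\int m_-\le\delta/2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:odd}]
Take $t_r=1/k$ in \eqref{eq:jensen} and $\beta_i=\pi/k$ in Lemma~\ref{lem:cycle}. This gives $\int(1-km)_+\le k(2\epsilon-\epsilon_{2\cos(\pi/2k)})$. Now apply Lemma~\ref{lem:hinge} with $\lambda=k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The bound $2\epsilon$ is the case $k=1$. For the other bound we first show that
\begin{equation}
\label{eq:scale}
\epsilon_{2c}\ge c^2\epsilon_2\qquad(0\le c\le1).
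\end{equation}
The law of $T$ is a mixture of uniform laws on centred discs, so it suffices to treat one disc. The mean of $\psi$ over the disc of radius $r$ is $A(r)=\E\bar\psi(r\sqrt U)$, with $U$ uniform on $[0,1]$. A vector of length $r$ is the sum of two orthogonal vectors of lengths $r\sqrt U$ and $r\sqrt{1-U}$. Averaging subadditivity over rotations and over $U$ gives $\bar\psi(r)\le2A(r)$. Therefore $(r^2A)'=2r\bar\psi\le4rA$. This says that $A(r)/r^2$ is nonincreasing, which proves \eqref{eq:scale}.

By \eqref{eq:scale} and $\epsilon_2\le2\epsilon$,
\[
2\epsilon-\epsilon_{2\cos(\pi/2k)}\le\delta+\sin^2(\pi/2k)\,\epsilon_2\le\delta+\frac{\pi^2\epsilon}{2k^2}.
\]
With $x=R^*+\delta$, Theorem~\ref{thm:odd} gives $\limsup R(\tilde f_n)\le kx+\pi^2\epsilon/(2k)$ for all odd $k$. If $x=0$, let $k\to\infty$. Otherwise choose $k$ within distance $1$ of $k_0=\pi\sqrt{\epsilon/(2x)}$. The bound becomes
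\[
x\big(2k_0+(k-k_0)^2/k\big)\le\pi\sqrt{2\epsilon x}+x,
\]
so the loss is at most $\pi\sqrt{2\epsilon x}+\delta$. We need only consider the case $5\sqrt{\epsilon x}<2\epsilon$. There $\delta\le x\le0.4\sqrt{\epsilon x}$, and $\pi\sqrt2+0.4<5$.
\end{proof}

\subsection{A lower bound for all algorithms}
\label{sec:lower}
We now show that each term in Theorem~\ref{thm:upper} is needed.

\begin{theorem}
\label{thm:lower}
Let $0<\bar\epsilon\le1/8$ and $\bar\delta\ge0$. There are a two-class scene and an error $T$, uniform on a centred disc, with $\epsilon\le\bar\epsilon$ and $\delta\le\bar\delta$, such that for all $\rho\ge0$,
\[
M(\rho)\ge\tfrac1{16}\min\Big\{\bar\epsilon,\;\sqrt{\bar\epsilon(\rho+\bar\delta)}\Big\}.
\]
\end{theorem}

For the rest of Section~\ref{sec:theory} the labels are $\pm1$. Put
\[
A_\pm=\{y=\pm1\},\qquad a=\min|A_\pm|,\qquad v(s)=\E\,y(s+T),
\]
and assume $a>0$. Then $m=yv$, and $w=(1-m)/2$ is the probability that a given pixel is mislabelled. Since $Y$ and $\tilde Y$ have the same law, $\int_{A_+}w=\int_{A_-}w=\epsilon/2$.

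A {\it cell} is a measurable function $\alpha:\Omega\to[0,1]$ with $\int\alpha>0$. We think of $\alpha(s)$ as the probability that the sensor assigns the pixel $s$ to a certain group. The {\it level} of the cell is $\int\alpha v/\int\alpha$, the mean training label in that group.

\begin{lemma}
\label{lem:cells}
Let $(\alpha_i^+,\alpha_i^-)$, $i=1,\dots,N$, be pairs of cells whose total is at most $1$ everywhere. Suppose that the two cells in each pair have the same level, that $B_i^\pm:=\pm\int\alpha_i^\pm y\ge0$, and that
\[
\sum_i\Big(\int_{A_-}\alpha_i^++\int_{A_+}\alpha_i^-\Big)\le\rho .
\]
Then $M(\rho)\ge\sum_i\min(B_i^+,B_i^-)$.
\end{lemma}
\begin{proof}
We use one feature; any others are filled with independent noise. Regard $J_i=[i,i+1)$ as a circle. For $\theta\in[0,1)$, split it into the arc that starts at $i+\theta$ and has length $\int\alpha_i^+/\int(\alpha_i^++\alpha_i^-)$, and the complementary arc. A pixel $s$ receives a feature uniform on the first arc with probability $\alpha_i^+(s)$, and uniform on the second with probability $\alpha_i^-(s)$. With the remaining probability its feature is uniform on $[-2,-1)$ or $[-1,0)$, according to its class. The Bayes risk of this sensor is at most $\rho$.

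On $J_i$ the density of $X$ is constant and $\E[\tilde Y|X]$ is the common level. Hence $\tilde G$ does not depend on $\theta$. Suppose that a rule predicts $-1$ on a fraction $q_i$ of $J_i$. Averaged over $\theta$, it does so on a fraction $q_i$ of each arc. Its average loss is therefore at least
\[
\sum_i\big(q_iB_i^++(1-q_i)B_i^-\big)\ge\sum_i\min(B_i^+,B_i^-).
\]
This holds for every algorithm and every $n$. By the reverse Fatou lemma, the upper limit of the expected loss is at least this large for some $\theta$.
\end{proof}

The next lemma builds cells from any balanced set of pixels with a small total margin.

\begin{lemma}
\label{lem:pair}
Let $\epsilon<a$, and let $g:\Omega\to[0,1]$ be measurable with $\int gy=0$.
\begin{itemize}
\item[a)] If $\int gm\le\rho(1-\epsilon/a)$, then $M(\rho)\ge\frac12\int g-\rho$.
\item[b)] If $T$ is isotropic and $\int gm+\delta<\rho(1-\epsilon/a)$, then $L(\rho)\ge\int g-3\rho$.
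\end{itemize}
\end{lemma}
\begin{proof}
Let $U_\pm=I_{A_\pm}/|A_\pm|$ and $\mu_\pm=\int U_\pm m=1-\epsilon/|A_\pm|\ge1-\epsilon/a$.

a) We may assume $\int gm\ge0$. Otherwise mix $g$ with $a(U_++U_-)$ until $\int gm=0$; this keeps $\int gy=0$ and does not decrease $\int g$. Let $B=\frac12\int g\le a$. We may assume $B>\rho$. Put
\[
\kappa=\frac{\int gm}{\mu_++\mu_-}\le\frac\rho2,\qquad \alpha^\pm=\frac{gI_{A_\pm}+\kappa U_\mp}{1+\kappa/a}.
\]
These two cells sum to at most $1$ and have equal integrals. The choice of $\kappa$ gives $\int\alpha^+v=\int\alpha^-v$. Moreover $B^\pm=(B-\kappa)/(1+\kappa/a)\ge B-2\kappa$. Lemma~\ref{lem:cells} applies, since $2\kappa\le\rho$.

b) Again let $B=\frac12\int g$ and assume $B>\rho$. By \eqref{eq:neg}, $\int gm_+<\rho(1-\epsilon/a)$. Choose $\kappa_++\kappa_-=\rho$ with $\kappa_\pm(1-\epsilon/a)>\int_{A_\pm}gm_+$, and put
\[
\alpha^\pm=\frac{gI_{A_\pm}+\kappa_\pm U_\mp}{1+\rho/a}.
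\]
Give each cell its own interval of features, and let the remaining pixels reveal their class as before. Then $R^*\le\rho$. The clean majority in $\alpha^+$ is $+1$ but its level is negative, and the reverse holds for $\alpha^-$. A consistent classifier follows the sign of the level in the limit. It loses at least $(2B-\rho)/(1+\rho/a)\ge2B-3\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume $\bar\delta\le\bar\epsilon$, since lowering $\bar\delta$ to $\bar\epsilon$ does not change the claimed bound. Let $T$ be uniform on the disc of radius $r=\bar\epsilon/2$, and put $\iota=\bar\delta/8\le r/4$. The scene consists of two fields and a road. Set $y=1$ for $0\le s_1<1/2$ and $y=-1$ for $1/2\le s_1<1$. Then change the label to $-1$ on the road $\{|s_1-1/4|<\iota/2\}$. The road is more than $2r$ away from the field boundaries $s_1=0$ and $s_1=1/2$.

The first coordinate $T_1$ has density at most $1/r$, and $\E|T_1|\le r/2$. Thus $\epsilon\le2\E|T_1|+2\iota\le\bar\epsilon$. Only on the road can $y(s-T)$ and $y(s+T)$ both differ from $y(s)$, so $\delta\le2\iota\le\bar\delta$. Also $1-\epsilon/a\ge1/2$. On the road, $m\le-1+2\iota/r\le-1/2$. At distance $x\le r$ from a field boundary, $m=\Prob(|T_1|\le x)\le2x/r$.

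Let $\rho\le r/8$ and $d=\sqrt{r(\rho+\iota)/8}$, so that $\max(\rho,\iota/2)\le d\le r$. Let $g$ be the indicator of the union of the road, the pixels of class $+1$ within $d$ of a field boundary, and the pixels of class $-1$ within $d-\iota/2$ of one. Then
\[
\int gy=0,\qquad\int g=4d,\qquad\int gm\le\frac{4d^2}r-\frac\iota2=\frac\rho2 .
\]
Lemma~\ref{lem:pair} gives $M(\rho)\ge2d-\rho\ge d\ge\sqrt{\bar\epsilon(\rho+\bar\delta)/128}$. For $\rho>r/8$, monotonicity gives $M(\rho)\ge M(r/8)\ge r/8=\bar\epsilon/16$.
\end{proof}

\subsection{Exact constants for Gaussian errors}
For Gaussian errors the square-root loss occurs in every scene, and the constants can be identified.

\begin{theorem}
\label{thm:gauss}
Let $T$ have law $\mathcal{N}(0,\sigma^2I)$. Every two-class scene with $\epsilon<a$ satisfies
\begin{equation}
\label{eq:every}
M(\rho)\ge\sqrt{\tfrac\pi2\,\epsilon\rho\,(1-\epsilon/a)}-3\rho .
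\end{equation}
Moreover, along any sequence of two-class scenes and values of $\sigma,\rho$ with $\epsilon\ll a$:
\begin{itemize}
\item[a)] if $\delta\ll\rho\ll\epsilon$, then $L(\rho)\sim\sqrt{2\pi\epsilon\rho}$ and $M(\rho)\sim\frac12\sqrt{2\pi\epsilon\rho}$;
\item[b)] if $\delta\ll\epsilon\ll\rho$, then $L(\rho)\sim M(\rho)\sim2\epsilon$.
\end{itemize}
\end{theorem}

\textbf{Remark.} In case a) the best algorithm halves the loss of a consistent classifier, by predicting at random when the training labels are nearly tied. In case b) nothing can be gained to first order.

The proof compares both losses with the hinge integral
\[
F(\lambda,b)=\int(1-\lambda m+by)_+,\qquad\lambda\ge0,\ b\in\mathbb{R}.
\]

\begin{lemma}
\label{lem:dual}
Let $\epsilon<a$ and $\Lambda(\rho')=\inf_{\lambda\ge0,\,b}\,[\lambda\rho'+F(\lambda,b)]$. For every $\lambda>0$,
\[
\tfrac12\Lambda\big(\rho(1-\epsilon/a)\big)-\rho\le M(\rho)\le\tfrac12\big[(1+\lambda)\rho+F(\lambda,0)\big].
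\]
If $T$ is isotropic, $\rho'\ge0$ and $\rho'+\delta<\rho(1-\epsilon/a)$, then $L(\rho)\ge\Lambda(\rho')-3\rho$.
\end{lemma}
\begin{proof}
As $g$ ranges over measurable functions with values in $[0,1]$, the triples $(\int g,\int gy,\int gm)$ form a compact convex set. Apply the minimax theorem to $\int g+\lambda(\rho'-\int gm)+b\int gy$. For $\rho'\ge0$ it gives
\[
\Lambda(\rho')=\max\Big\{\int g:\ 0\le g\le1,\ \int gy=0,\ \int gm\le\rho'\Big\}.
\]
Both lower bounds now follow from Lemma~\ref{lem:pair}.

For the upper bound let $\tilde v(X)=\E[\tilde Y|X]=\E[v(S)|X]$. By Stone's theorem \cite{Stone}, there are estimates $\tilde v_n$ with $\E|\tilde v_n(X)-\tilde v(X)|\to0$ for every distribution $\tilde G$. Predict a random label with mean $\clip(\lambda\tilde v_n(X))$. The expected loss tends to
\begin{align*}
\tfrac12\E\Big[\big|\E[Y|X]\big|\,\big(1-f^*(X)\clip(\lambda\tilde v(X))\big)\Big]
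&\le\tfrac12\E\big(1-\lambda f^*(X)\tilde v(X)\big)_+\\
&\le\tfrac12\E\big(1-\lambda f^*(X)v(S)\big)_+,
\end{align*}
by Jensen's inequality. The last integrand equals $(1-\lambda m(S))_+$ when $f^*(X)=Y$, and is at most $1+\lambda$ otherwise.
\end{proof}

\begin{lemma}
\label{lem:Flow}
For Gaussian $T$ and all $\lambda\ge0$ and $b$,
\[
F(\lambda,b)\ge\frac{\pi\epsilon}{2(\lambda+\pi)}+\int\big(\lambda m_--1-|b|\big)_+ .
\]
\end{lemma}
\begin{proof}
Put $\chi=\clip(\lambda v-b)$ and $F_0=\int|y-\chi|$. The identity $(1-z)_+=1-\clip(z)+(-1-z)_+$, applied to $z=y(\lambda v-b)$, gives
\[
F(\lambda,b)\ge F_0+\int(\lambda m_--1-|b|)_+ .
\]
It remains to bound $F_0$. Differentiating the Gaussian density shows that $|\nabla v|\le\sqrt{2/\pi}/\sigma$. Let $\xi=2\chi-\chi|\chi|$. The map $\chi\mapsto\xi$ is $2$-Lipschitz on $[-1,1]$ and fixes $\pm1$, so $\int|y-\xi|\le2F_0$. Almost everywhere,
\[
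|\nabla\xi|\le2(1-|\chi|)\lambda|\nabla v|\le2\lambda|y-\chi|\sqrt{2/\pi}/\sigma .
\]
Hence
\[
\E|\xi(S+T)-\xi(S)|\le\int\E|T\cdot\nabla\xi|=\sigma\sqrt{2/\pi}\int|\nabla\xi|\le\frac{4\lambda}\pi F_0 .
\]
By the triangle inequality, $2\epsilon=\E|y(S+T)-y(S)|\le(4\lambda/\pi+4)F_0$.
\end{proof}

The matching upper bound comes from Lemma~\ref{lem:cycle}, with the length of the cycle now adapted to the radius.

\begin{lemma}
\label{lem:Fup}
There are absolute constants $C,\lambda_0$ such that, for Gaussian $T$, every scene and all $\lambda\ge\lambda_0$,
\[
\int(1-\lambda m)_+\le\big(1+C\lambda^{-1/2}\big)\Big(\lambda\delta+\frac{\pi\epsilon}{2\lambda}\Big).
\]
\end{lemma}
\begin{proof}
Measure lengths in units of $\sigma$, and write $r=|T|$. All implied constants below are absolute. For $x\ge0$ let $\beta(r,x)=2\arcsin\min(1,x/r)$, so that
\[
2r\cos\big(\beta(r,x)/2\big)=2\sqrt{(r^2-x^2)_+}.
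\]
The variable $r^2$ is exponential with mean $2$. Its lack of memory gives
\begin{equation}
\label{eq:memory}
\E\,D_r\big(\beta(r,x)\big)=2\epsilon-e^{-x^2/2}\epsilon_2\le\delta+x^2\epsilon .
\end{equation}

Fix a small $d>0$. For $r\ge\sqrt d$ write $\beta=\beta(r,d)$, so that $2d/r\le\beta\le\pi\sqrt d$. Let $k$ be the odd integer for which $\gamma=\pi-(k-2)\beta$ lies in $[\beta,3\beta)$. Then $|k-\pi/\beta|\le1$. Apply Lemma~\ref{lem:cycle} to $k-2$ angles equal to $\beta$ and the two angles $U\gamma$ and $(1-U)\gamma$, and average over $U$ uniform on $[0,1]$. Since $D_r\ge0$, each of the last two angles contributes at most
\[
\frac1\beta\int_0^{3\beta}D_r(\beta')\,d\beta'\le\frac2d\int_0^{3d}D_r\big(\beta(r,x)\big)\,dx .
\]
Here we used $3\beta\le\beta(r,3d)$, which follows from the convexity of $\arcsin$, and $\partial_x\beta(r,x)\le4/r$ for $x\le3d$. With $t_r=1/k=O(\sqrt d)$ we obtain
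\[
\int(t_r-m_r)_+\le D_r\big(\beta(r,d)\big)+\frac{O(\sqrt d)}d\int_0^{3d}D_r\big(\beta(r,x)\big)\,dx .
\]
For $r<\sqrt d$ put $t_r=0$. The same inequality then holds by the first claim of Lemma~\ref{lem:cycle}. By \eqref{eq:jensen} and \eqref{eq:memory},
\[
\int(\E\,t_r-m)_+\le\big(1+O(\sqrt d)\big)(\delta+d^2\epsilon).
\]
Finally $\E[r^{-1};r\ge\sqrt d]\ge\sqrt{\pi/2}-\sqrt d$, so
\[
\E\,t_r\ge\big(1-O(\sqrt d)\big)\frac{2d}\pi\sqrt{\frac\pi2}.
\]
Take $d=(1+C'\lambda^{-1/2})\sqrt{\pi/2}/\lambda$, with $C'$ large enough that $\E\,t_r\ge1/\lambda$, and multiply by $\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
By Lemma~\ref{lem:Flow},
\[
\Lambda(\rho')\ge\inf_{\lambda\ge0}\Big[\lambda\rho'+\frac{\pi\epsilon}{2(\lambda+\pi)}\Big]\ge\sqrt{2\pi\epsilon\rho'}-\pi\rho' .
\]
With Lemma~\ref{lem:dual} this proves \eqref{eq:every}.

a) The lower bound on $M$ is \eqref{eq:every}. For the lower bound on $L$, choose $\rho'\sim\rho$ with $\rho'+\delta<\rho(1-\epsilon/a)$ in Lemma~\ref{lem:dual}. For the upper bounds take $\lambda=\sqrt{\pi\epsilon/(2\rho)}\to\infty$. Lemma~\ref{lem:Fup} gives $\lambda\rho+F(\lambda,0)\le(1+o(1))\sqrt{2\pi\epsilon\rho}$. Apply Lemma~\ref{lem:hinge} for $L$ and Lemma~\ref{lem:dual} for $M$.

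b) By Theorem~\ref{thm:upper} only the lower bound on $M$ is needed. Put
\[
\kappa=\epsilon/\min(\rho,a)\to0,\qquad\tau=\kappa^{1/2},\qquad\gamma=\kappa^{1/4},\qquad Q=\{w>\gamma\}.
\]
Then $|Q|\le\epsilon/\gamma\ll a$. We first show that almost all mislabelling occurs in $Q$, that is,
\begin{equation}
\label{eq:conc}
\int_{\Omega\setminus Q}w=\Prob\big(S\notin Q,\ y(S+T)\ne y(S)\big)=o(\epsilon).
\end{equation}
Measure lengths in units of $\sigma$ and fix $K>0$. Suppose that $s\notin Q$, $|h|\le K$ and $y(s+h)\neq y(s)$. The Cauchy--Schwarz inequality, applied to the likelihood ratio of $h+T$ to $T$, gives
\[
1-w(s+h)=\Prob\big(y(s+h+T)\ne y(s)\big)\le e^{K^2/2}\sqrt\gamma .
\]
So eventually $m(s+h)\le-1/2$ for all such $s,h$. By \eqref{eq:neg}, the event $|T|\le K$ therefore contributes at most $\delta=o(\epsilon)$ to \eqref{eq:conc}.

For the event $|T|>K$, average $\psi(h)\le\psi(z)+\psi(h-z)$ over $z$ in the unit disc. The Gaussian density is bounded below on the disc of radius $2$, so $\psi(h)\le C\epsilon$ for $|h|\le1$. By subadditivity, $\psi(h)\le C\epsilon(1+|h|)$ for all $h$. The contribution is thus at most $C\epsilon\,\E[1+|T|;|T|>K]$. Since $K$ is arbitrary, \eqref{eq:conc} follows.

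Let $V_\pm$ be the uniform probability density on $A_\pm\setminus Q$, so that $\int V_\pm w=O(\kappa)$. Write $V_q=qV_++(1-q)V_-$ and define
\[
\alpha^+=I_{Q\cap A_+}+\frac{2\epsilon}\gamma V_q,\qquad\alpha^-=\frac{2\epsilon}\tau V_{q'} .
\]
As $q$ runs from $0$ to $1$, the level of $\alpha^+$ moves continuously from at most $-1/3+o(1)$ to at least $1/3-o(1)$. The same is true for $q'$ and $\alpha^-$. Choose $q,q'$ so that both levels equal $-\tau$. From $y=v+2wy$ and \eqref{eq:conc},
\begin{align*}
\int\alpha^+y&=O(\tau\epsilon/\gamma)+2\int_{Q\cap A_+}w+O(\kappa\epsilon/\gamma)=\epsilon-o(\epsilon),\\
\int\alpha^-y&=-2\epsilon+O(\kappa\epsilon/\tau)=-2\epsilon+o(\epsilon).
\end{align*}
Exchanging the two classes gives a second pair, of level $\tau$. The four cells sum to $1$ on $Q$ and to $O(\epsilon/(\tau a))=o(1)$ elsewhere. Their total integral is $O(\epsilon/\tau)=o(\rho)$. Lemma~\ref{lem:cells} yields $M(\rho)\ge2\epsilon-o(\epsilon)$.
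\end{proof}

\section{Related work}
\label{sec:related}
In learning theory, the quantity $\epsilon/(1-\epsilon)$ goes back to the work of Kearns and Li \cite{KearnsLi} on malicious errors. Cesa-Bianchi et al.\ \cite{CesaBianchi} showed that randomized predictions can tolerate more noise. Blanc \cite{Blanc} recently found the optimal errors for concept classes of finite VC dimension. With randomized predictions they are $\frac12\epsilon/(1-\epsilon)$ for malicious noise and $\epsilon$ for adversarial label noise, in each case half the deterministic value.

A second line of work treats label noise that depends on the features. Cannings, Fan and Samworth \cite{Cannings} study when standard classifiers remain consistent. Im and Grigas \cite{ImGrigas} show that the irreducible loss is proportional to a uniform bound on the flipping probabilities. Zhu et al.\ \cite{Zhu} give nearly matching upper and lower bounds in terms of the mass of the region where the noisy labels carry little signal. Lemma~\ref{lem:hinge} is similar in spirit to their oracle inequality.

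Spatial label noise has been studied mostly by experiment. Vorontsov and Kadoury \cite{Vorontsov} observed that segmentation networks are robust to unbiased warping of the labels. Saif et al.\ \cite{Saif} include offsets in a random direction in a geospatial benchmark. Yao et al.\ \cite{Yao} analyse a Markov model of boundary noise, and correct its bias with clean validation data. The closest model to ours is that of Nordstr\"om, Hult and Maki \cite{Nordstrom}. They displace labels by a Gaussian field, show that the label probabilities are a Gaussian blur of the truth, and observe that the optimal segmentation rounds corners and erases thin structures. Our results differ from these works in three respects.

\begin{itemize}
\item[(1)] The order of the loss is different. The bounds in \cite{Yan,Blanc,ImGrigas} are linear in the noise level, and this is unavoidable in their models. We know of no earlier bound that uses isotropy to get below the linear order for arbitrary scenes and features.
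\item[(2)] The lower bounds hold under a much more rigid noise. In the general label noise models, the adversary chooses which labels are flipped. Here the flips are dictated by a known scene and a known error law, and only the sensor is unknown.
\item[(3)] The parameters are different. The region of weak signal in \cite{Zhu} depends on the unknown clean posterior, whereas $\epsilon$ and $\delta$ depend only on the variogram and the error law.
\end{itemize}

Several of our tools are borrowed. Lemma~\ref{lem:cycle} is an inequality of the odd-cycle type known for the cut polytope \cite{Barahona}. That such combinatorial inequalities constrain variograms is an idea of Matheron \cite{Matheron}, and chaining rotations was used for Gaussian noise sensitivity in \cite{KKO}. Lemma~\ref{lem:Flow} combines a smoothing argument in the style of Ledoux \cite{Ledoux} with the Modica--Mortola substitution \cite{Modica}. Lemma~\ref{lem:cells} follows the indistinguishability method of \cite{KearnsLi}.

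\section{Examples}
\label{sec:examples}
We now work out two kinds of synthetic scenes, keeping the notation of Section~\ref{sec:lower}.

\subsection{Straight boundaries}
\label{sec:straight}
Let $y=1$ for $0\le s_1<1/2$ and $y=-1$ for $1/2\le s_1<1$. Let $T$ be uniform on the circle of radius $r\le1/8$. Then $\epsilon=4r/\pi$, and $\epsilon_c=c\epsilon$ for $0\le c\le2$. At distance $x\le r$ from a boundary the margin is $\frac2\pi\arcsin(x/r)$. Hence $|\{m<t\}|=\pi\epsilon\sin(\pi t/2)$ for $0\le t\le1$.

Fix an odd $k$. For each class, form a cell from its pixels with $m<1/k$, together with just enough margin-one pixels of the other class to bring the level to zero. The sensor reports the cell, and reports the class for all other pixels. Let $f$ choose the clean minority in both cells and the true class elsewhere. Then $\mathcal{E}(f)=0$, $R(f)=|\{m<1/k\}|$ and $R^*=\int_{\{m<1/k\}}m$. Therefore
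\[
R(f)-kR^*=k\int_0^{1/k}\pi\epsilon\sin(\pi t/2)\,dt=k\big(2\epsilon-\epsilon_{2\cos(\pi/2k)}\big),
\]
which is equality in Theorem~\ref{thm:odd}.

The same scene shows that a symmetric error is not enough for Theorem~\ref{thm:upper}. If $T=\pm(r,0)$ with equal probabilities, then $\delta=0$, and $m=0$ on a balanced set of area $2\epsilon$. Lemma~\ref{lem:pair} gives $M(0)\ge\epsilon$.

\subsection{A polygonal cropland}
Consider a fixed two-class scene whose boundary is a finite union of disjoint simple closed polygons in $\Omega$, of total length $\ell$. Assume that the set $\mathcal{C}$ of corners is not empty. For $o\in\mathcal{C}$, let $W_o$ be the infinite wedge, of angle less than $\pi$, formed by the two edges at $o$. With $Z$ a standard Gaussian vector, put
\[
\nu=\sum_{o\in\mathcal{C}}\int_{W_o}\big(1-2\,\Prob(z+Z\in W_o)\big)_+\,dz .
\]

\begin{theorem}
\label{thm:polygon}
For such a scene, $0<\nu<\infty$. Let $T$ have law $\mathcal{N}(0,\sigma^2I)$ with $\sigma\to0$. Then $\epsilon\sim\sqrt{2/\pi}\,\ell\sigma$ and $\delta=O(\sigma^2)$. If $\rho\ll\sigma$, then
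\[
M(\rho)\sim\sqrt{\tfrac\pi2\,\epsilon\,(\rho+\nu\sigma^2)}.
\]
In particular, $M(0)\sim\dfrac{\pi\sqrt\nu}{2\ell}\,\epsilon^{3/2}$.
\end{theorem}

\textbf{Remark.}
\begin{enumerate}
\item The pixels with a negative margin have total area only of order $\epsilon^2$, up to a logarithmic factor. The loss is larger because a sensor can merge them with many low-margin pixels of the same class along the edges. This costs nothing in Bayes risk.
\item For any fixed $\rho>0$, Theorem~\ref{thm:gauss} b) applies to this scene. Hence $M(\rho)>\epsilon/(1-\epsilon)$ for all small $\sigma$.
\end{enumerate}

\begin{proof}
We first look at the corners. Suppose that $y(s-T)$ and $y(s+T)$ both differ from $y(s)$. For almost all $s$ and $T$, the segment between these two points then meets two different edges of the periodic scene. Adjacent edges meet at a positive angle, and other pairs of edges are a fixed distance apart. So $|T|\ge c\dist(s,\mathcal{C})$, with $c>0$ depending only on the scene. Since $-m(s)$ is at most the probability of this event,
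\[
m(s)_-\le\Prob\big(y(s-T)=y(s+T)\ne y(s)\big)\le\exp\big(-c^2\dist(s,\mathcal{C})^2/2\sigma^2\big)
\]
almost everywhere. Integrating gives $\delta=O(\sigma^2)$.

After rescaling by $\sigma$ about a corner $o$, the margin converges almost everywhere to that of the wedge $W_o$. By convexity, this limit is nonnegative outside $W_o$. It is negative inside $W_o$ near the apex. Dominated convergence shows that $0<\nu<\infty$, and that for any nonnegative $\tau\to0$,
\begin{equation}
\label{eq:corner}
\int(m_--\tau)_+\sim\nu\sigma^2 .
\end{equation}

Next we look at the edges. Let $\Omega_0$ be the set of points within $K\sigma\sqrt{\log(1/\sigma)}$ of $\mathcal{C}$, for a large constant $K$. Then $|\Omega_0|=O(\sigma^2\log(1/\sigma))$. For $s\notin\Omega_0$, the disc of radius $3\sigma\sqrt{\log(1/\sigma)}$ about $s$ contains no corner and meets at most one edge. Let $d(s)$ be the distance to the boundary and $\Phi$ the standard normal distribution function. Then
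\begin{equation}
\label{eq:edge}
m(s)=2\Phi(d(s)/\sigma)-1+O(\sigma^4)\qquad(s\notin\Omega_0).
\end{equation}
The part of each class within distance $t$ of the boundary has area $\ell t+O(t^2)$. It follows that $\epsilon=\int w\sim\sqrt{2/\pi}\,\ell\sigma$.

Put $x=\rho+\nu\sigma^2$, so that $x\ll\epsilon$ and $|\Omega_0|+\rho\ll\sqrt{\epsilon x}$. For the upper bound take $\lambda=\sqrt{\pi\epsilon/(2x)}\to\infty$. On $\Omega_0$ use $(1-\lambda m)_+\le1+\lambda m_-$, and elsewhere use \eqref{eq:edge}. This gives
\[
F(\lambda,0)\le|\Omega_0|+\lambda\int m_-+(1+o(1))\frac{\pi\epsilon}{2\lambda}+O(\lambda\sigma^4).
\]
By \eqref{eq:corner} and Lemma~\ref{lem:dual}, $M(\rho)\le(\frac12+o(1))\sqrt{2\pi\epsilon x}$.

For the lower bound put $\rho'=\rho(1-\epsilon/a)$. By Lemma~\ref{lem:dual} it suffices to show that
\[
\lambda\rho'+F(\lambda,b)\ge(1-o(1))\sqrt{2\pi\epsilon x}
\]
for any choice of $(\lambda,b)$ depending on $\sigma$. We may assume that $F(\lambda,b)\le\sqrt{2\pi\epsilon x}=o(\epsilon)$. Lemma~\ref{lem:Flow} then forces $\lambda\to\infty$.

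The integrand of $F$ is at least $1$ at the pixels with $by=|b|$ and $m\le|b|/\lambda$. By \eqref{eq:edge}, for each fixed $c'>0$, the pixels of either class with $m\le c'$ have area at least a constant times $\sigma$. Hence $|b|/\lambda\to0$. Now apply Lemma~\ref{lem:Flow}, and \eqref{eq:corner} with $\tau=(1+|b|)/\lambda$:
\[
\lambda\rho'+F(\lambda,b)\ge(1-o(1))\Big(\lambda x+\frac{\pi\epsilon}{2\lambda}\Big)\ge(1-o(1))\sqrt{2\pi\epsilon x}.\qedhere
\]
\end{proof}

\section{Conclusion and discussion}
\label{sec:conclusion}
For isotropic unimodal registration errors, the worst-case loss in accuracy has order $\min\{\epsilon,\sqrt{\epsilon(R^*+\delta)}\}$, both for consistent classifiers and for the best algorithm that learns from feature--label pairs. The bound of \cite{Yan} can thus be improved by an unbounded factor when the clean problem is easy and the boundaries are simple. When the Bayes risk is large compared with $\epsilon$, it has to be doubled.

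The results have limits. Theorem~\ref{thm:odd} places no condition on the training sample, so it allows correlated errors through the term $\mathcal{E}(f)$. The lower bounds, however, concern i.i.d.\ pairs without locations, and use sensors tailored to the scene and the error law. An algorithm that sees whole images, or a model of the sensor, might do better. Model \eqref{eq:model} also displaces all spectral bands together. Finally, we have not found the exact constant when $\rho$ and $\epsilon$ are comparable, and we do not know whether a bound like Theorem~\ref{thm:upper} holds for errors of fixed length.

\end{document}
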